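\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hz}{\widehat{\zeta}}
\DeclareMathOperator{\logit}{logit}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bf\Large Sharp Cycle Requirements for Combined L-Estimators\\[3pt] of Quantiles Under Ranked Set Sampling}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jafari Jozani, Zamanzade and Modarres estimate the $p$th quantile from a ranked set sample with $m$ cycles and set size $k$ by forming $k$ pooled L-estimators, ordering them, and interpolating at level $p$. Their theory covers the components for fixed $k$. We determine how far it extends to the combined estimators as $k\to\infty$, assuming perfect ranking and a bounded continuous population with a smooth positive density near the quantile. Let $p\ne1/2$ and $D=(2p-1)\log\{p/(1-p)\}$. The Harrell--Davis version is consistent if and only if $m\gg k^{-1/2}e^{kD}$, and it is first-order equivalent to the pooled empirical quantile if and only if $m\gg k^{1/2}e^{2kD}$. Below the first threshold it converges to an endpoint of the support. Every fixed interpolation level has such exponential thresholds except $1-p$, for which $m\to\infty$ suffices. The Stigler-type version has a polynomial threshold: when $m=k^{\gamma+o(1)}$, equivalence holds for $\gamma>9/14$ and fails for $0<\gamma<9/14$. A finite-sample inequality shows that the Harrell--Davis failure already occurs at $k=5$.
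\end{abstract}
\noindent{\bf Keywords:} Equidistribution; growing set size; Harrell--Davis estimator; L-statistics; ranked set sampling.

\section{Introduction}

Upper and lower quantiles are often needed for variables that are expensive to measure but easy to compare. Ranked set sampling (RSS), due to \citet{mci}, uses such comparisons by ranking sets of $k$ units and measuring one unit from each. A budget of $n=mk$ measurements must then be divided between the set size $k$ and the number of cycles $m$. Under perfect ranking, the variance of the pooled empirical distribution function at a fixed quantile has order $1/(n\sqrt k)$, which favors large sets. A smoothed quantile estimator should preserve this benefit.

Under simple random sampling (SRS), smoothing is well understood. \citet{sti} developed limit theory for weighted order statistics, and \citet{hd} proposed Beta weights for quantiles. \citet{ysd} proved that the Harrell--Davis median is asymptotically equivalent to the sample median, and \citet{sm} related the estimator to kernel smoothing. Under RSS, \citet{chen0,chen1} studied empirical quantiles and optimal allocations, \citet{zw} obtained an estimator with smaller asymptotic variance, and \citet{dz} proved limit theorems for distribution function estimators with fixed $k$.

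The closest work is \citet{jzm}, hereafter JZM. They construct $k$ component estimators, of either Harrell--Davis (HD) or Stigler (LF) type, from the pooled sample. The final estimate is the interpolated $p$th quantile of these $k$ numbers. For fixed $k$ they prove that each component is consistent with error $O_p(n^{-1/2})$. They leave the ordering and interpolation step open, and report simulated gains that increase with $k$.

We show that this step limits how large $k$ can be, and we locate the limit. Assume perfect ranking and a bounded continuous population that is smooth near the quantile. For $p>1/2$ and $k\to\infty$, the HD rule behaves like the components of rank near $k(1-p)$, although the ranks that are informative about the quantile lie near $kp$. As a result, $m$ must be exponential in $k$. Theorem~\ref{thm:HD} and Corollary~\ref{cor} give necessary and sufficient conditions for consistency, for the root-$n$ rate, and for equivalence with the pooled empirical quantile. Theorem~\ref{thm:fix} shows that interpolating at level $1-p$ removes the restriction, provided $m\to\infty$. For the LF rule, Theorem~\ref{thm:LF} places the threshold at $m=k^{9/14+o(1)}$. This exponent arises from the rounding of a Beta parameter, and its proof uses van der Corput's bound for exponential sums.

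Section~\ref{sec2} sets out notation and an expansion of the pooled quantile function. Section~\ref{sec3} defines the estimators. Sections~\ref{sec4} and~\ref{sec5} treat the HD and LF versions. Section~\ref{sec6} evaluates a finite-sample bound at one of the designs of JZM, and Section~\ref{sec7} discusses what remains open.

\section{Ranked Set Sampling}\label{sec2}

A balanced ranked set sample has $n=mk$ independent observations, $m$ of each rank $r=1,\ldots,k$, where $k\ge2$. Let $F$ be the population CDF, $Q=F^{-1}$ and $\zeta_p=Q(p)$. Under perfect ranking, an observation of rank $r$ has CDF $g_r\circ F$, where
\[
g_r(u)=\Pr\{\Bin(k,u)\ge r\},\qquad \frac1k\sum_{r=1}^k g_r(u)=u .
\]
Put $p_r=g_r(p)$ and $\pi_j=\Pr\{\Bin(k,p)=j\}$. The pooled sample has order statistics $Y^*_{(1)}\le\cdots\le Y^*_{(n)}$, empirical CDF $\widehat F_n$ and quantile function $Q_n$. Our asymptotic results use the following conditions.
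\begin{itemize}
\item[(A1)] $F$ is continuous, its support has finite endpoints $y_-<y_+$, and it has a positive, continuously differentiable density $f$ near $\zeta_p$.
\item[(A2)] The level $p\in(0,1)$ is fixed and the ranking is perfect.
\end{itemize}
Write $f_p=f(\zeta_p)$. Positive constants $c,C$ may change from line to line and never depend on $m$, $k$ or $r$. We write $x\asymp y$ for $cy\le x\le Cy$, and $x\gg y$ for $x/y\to\infty$.

Let $Z_n=p-\widehat F_n(\zeta_p)$ and $\tau_n^2=\Var Z_n$. For independent $\Bin(k,p)$ variables $B,B'$ we have $\sum_rp_r(1-p_r)=\E(B-B')_+\asymp\sqrt k$. Hence
\[
\tau_n^2=\frac1{nk}\sum_{r=1}^kp_r(1-p_r),\qquad \tau_n\asymp m^{-1/2}k^{-3/4}.
\]
By Lindeberg's theorem, $Z_n/\tau_n$ is asymptotically standard normal. We call an estimator \emph{first-order equivalent} if it equals $Q_n(p)+o_p(\tau_n)$. The next lemma is a Bahadur-type expansion that holds uniformly in the set size.

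\begin{lemma}\label{lem:Q}
Assume (A1)--(A2), let $m\to\infty$, and let $k$ vary arbitrarily. Define
\[
R_n(u)=f_p\{Q_n(u)-\zeta_p\}-Z_n,\qquad \eps_n=m^{-1/20}\tau_n,\qquad K=C+(k/m)^{1/4},
\]
with $C$ large enough. On an event $\Omega_n$ whose probability tends to one,
\begin{equation}\label{eq:Q}
|R_n(u)-(u-p)|\le\eps_n+K(u-p)^2\qquad\text{for all }0<u\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $G_n$ be the empirical CDF of the values $F(Y^*_{(i)})$, and put $e(u)=G_n(u)-u$, so that $e(p)=-Z_n$. An interval of length $h$ contains $nh$ of these values on average. Symmetrization, followed by Doob's inequality for the random signs, therefore gives
\[
\E\sup_{|u-p|\le h}|e(u)-e(p)|^2\le Ch/n\qquad(h>0).
\]
Take $h=m^{-2/15}k^{-1/2}$ and apply this bound to the radii $2^jh$, $j\ge0$. Summing over $j$ yields
\[
\Xi:=\sup_u\frac{|e(u)-e(p)|}{1+|u-p|/h}=O_p\bigl(\sqrt{h/n}\bigr)=O_p(m^{-1/15}\tau_n).
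\]
Note that $\tau_n=o(h)$ and $\Xi/h^2=O_p(m^{-3/10}k^{1/4})$.

Put $x=G_n^{-1}(u)-p$. There are almost surely no ties, so
\[
|x-(u-p)-Z_n|\le n^{-1}+\Xi(1+|x|/h).
\]
With probability tending to one, $\Xi\le h/2$, and then $|x|\le2|u-p|+O_p(\tau_n)$ uniformly in $u$. The right side of the last display is thus at most $n^{-1}+\Xi\{3+(u-p)^2/h^2\}$ with probability tending to one. Finally, $Q_n(u)=Q(p+x)$, and (A1) gives $|f_p\{Q(p+x)-\zeta_p\}-x|\le Cx^2$ throughout the range of $x$. Since $n^{-1}$, $\Xi$ and $\tau_n^2$ are all $o_p(\eps_n)$, we obtain \eqref{eq:Q}.
\end{proof}

In particular, $f_p\{Q_n(p)-\zeta_p\}=Z_n+o_p(\tau_n)$ whenever $m\to\infty$.

\section{RSS-Based L-Estimators}\label{sec3}

\subsection{Components and their combination}

The definitions in this subsection are those of JZM, apart from the parameter $\alpha$. Let
\[
a_r=(m+1)p_r,\qquad b_r=(m+1)(1-p_r),\qquad \nu_r=\min(a_r,b_r).
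\]
Take $V_r\sim\mathrm{Beta}(a_r,b_r)$ independent of the data and put $W_r=g_r^{-1}(V_r)$. The $r$th HD component is
\begin{equation}\label{eq:HD}
\hz_{HD,r}=\sum_{i=1}^n\Pr\Bigl\{\frac{i-1}n<W_r\le\frac in\Bigr\}Y^*_{(i)}=\E_W Q_n(W_r),
\end{equation}
where $\E_W$ holds the data fixed. Let $\mathcal J_{a,b}$ be the $\mathrm{Beta}(a,b)$ density and $j_r=\max(1,\lfloor a_r\rfloor)$. The $r$th LF component is
\begin{equation}\label{eq:LF}
\hz_{LF,r}=\frac1n\sum_{i=1}^n\psi_r(i/n)Y^*_{(i)},\qquad
\psi_r(u)=\mathcal J_{j_r,m+1-j_r}\{g_r(u)\}\,g_r'(u).
\end{equation}
For a fixed interpolation level $\alpha\in(0,1)$, put $\ell=\lfloor(k-1)\alpha\rfloor+1$ and $w=(k-1)\alpha-\ell+1$. With the components in increasing order, the combined estimator is
\begin{equation}\label{eq:comb}
\hz_z(\alpha)=(1-w)\hz_{z,(\ell)}+w\,\hz_{z,(\ell+1)},\qquad z\in\{HD,LF\}.
\end{equation}
JZM take $\alpha=p$.

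\subsection{The stratum transform on the logit scale}

Let $L_r=\logit g_r$ and
\[
x_r(u)=L_r(u)-L_r(p),\qquad s_r=L_r'(p),\qquad d_r=|r-kp|+\sqrt k .
\]

\begin{lemma}\label{lem:L}
Fix $p\in(0,1)$. Uniformly in $k$, $r$ and $u\in(0,1)$,
\begin{gather}
u(1-u)L_r'(u)=|r-ku|+O(\sqrt k),\qquad s_r\asymp d_r,\label{eq:L1}\\
|x_r(u)|\ge c(d_r+k|u-p|)|u-p|,\qquad
\Bigl|u-p-\frac{x_r(u)}{s_r}\Bigr|\le\frac{Ck\,x_r(u)^2}{d_r^3}.\label{eq:L2}
\end{gather}
\end{lemma}

\begin{proof}
Let $B\sim\Bin(k,u)$ and $M(u)=u(1-u)L_r'(u)$. Differentiation gives
\begin{align*}
M(u)&=\E(B\mid B\ge r)-\E(B\mid B<r),\\
u(1-u)M'(u)&=\Var(B\mid B\ge r)-\Var(B\mid B<r).
\end{align*}
Binomial log-probabilities have second differences at most $-4/(k+2)$. If $j_0$ is a mode of either conditional law, its probability at $j_0\pm i$, multiplied by $\exp\{2i(i-1)/(k+2)\}$, is therefore nonincreasing in $i\ge0$. So both laws have second moment $O(k)$ about their modes. The modes are $\max(r,ku)+O(1)$ and $\min(r,ku)+O(1)$. This proves the first part of \eqref{eq:L1}. It also shows that $|L_r''|\le Ck$ on a fixed compact interval $J\subset(0,1)$ centered at $p$.

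Next, $M(u)\ge\max(r,ku)-\min(r-1,ku)\ge\max(1,|r-ku|)$. If $u\in J$ and $|r-ku|\le\sqrt k$, Stirling's formula gives $L_r'(u)\ge4g_r'(u)\ge c\sqrt k$. Thus $L_r'(u)\ge c(|r-ku|+\sqrt k)$ on $J$, and $s_r\asymp d_r$. Integration gives the first part of \eqref{eq:L2} on $J$. Taylor's formula then gives $|x_r(u)-s_r(u-p)|\le Ck\,x_r(u)^2/d_r^2$, which is the second part.

Outside $J$, monotonicity gives $|x_r(u)|\ge ck$. Both parts then follow from $d_r\le2k$.
\end{proof}

Together, the two lemmas show that on $\Omega_n$, for all $r$ and $u$,
\begin{equation}\label{eq:main}
\Bigl|R_n(u)-\frac{x_r(u)}{s_r}\Bigr|\le\eps_n+\frac{\kappa_r\,x_r(u)^2}{s_r},
\qquad \kappa_r=C\Bigl(\frac k{d_r^2}+\frac K{d_r}\Bigr).
\end{equation}

The logit scale is convenient because Beta moments are explicit there. If $V\sim\mathrm{Beta}(a,b)$, then $\logit V$ has the law of $\log\Gamma_a-\log\Gamma_b$, for independent gamma variables with shapes $a$ and $b$. Its mean is $\Psi(a)-\Psi(b)$ and its variance is $\Psi'(a)+\Psi'(b)$, where $\Psi$ is the digamma function. We use the standard facts that $\eta(x)=\log x-\Psi(x)$ is decreasing and that
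\begin{equation}\label{eq:dig}
\frac1{2x}<\eta(x)<\frac1x,\qquad \Psi'(x)\le\frac1x+\frac1{x^2}\qquad(x>0).
\end{equation}

\section{The Combined Harrell--Davis Estimator}\label{sec4}

The two terms in \eqref{eq:comb} are the $r_0$th and $(r_0-1)$th largest components, where $r_0=k+1-\ell=k(1-\alpha)+O(1)$. When $\alpha>1-p$, the estimator is governed by
\[
\lambda=k\,b_{r_0}=k(m+1)\Pr\{\Bin(k,p)<r_0\}.
\]

\subsection{A finite-sample bound}

\begin{proposition}\label{prop}
If $a_r\ge1$, the weight of $Y^*_{(n)}$ in $\hz_{HD,r}$ is at least $n^{-(k-r+1)b_r}$. Consequently, if $a_{r_0}\ge1$ and $e_r=\max_{j\le r}(k-j+1)b_j\log n$, then for every data set
\[
0\le Y^*_{(n)}-\hz_{HD}(\alpha)\le\{(1-w)e_{r_0}+we_{r_0-1}\}\,(Y^*_{(n)}-Y^*_{(1)}).
\]
The factor in braces is at most $\lambda\log n$.
\end{proposition}

\begin{proof}
The weight equals $\Pr(1-V_r<x)$, where
\[
x=1-g_r(1-1/n)=\Pr\{\Bin(k,1/n)\ge k-r+1\}\ge n^{-(k-r+1)}.
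\]
For $a_r\ge1$, the law $\mathrm{Beta}(b_r,a_r)$ is stochastically smaller than $\mathrm{Beta}(b_r,1)$, so the weight is at least $x^{b_r}$. Now let $r\le r_0$. Since $a_j$ decreases in $j$, each of the first $r$ components is at least $Y^*_{(n)}-e_r(Y^*_{(n)}-Y^*_{(1)})$. The same is then true of the $r$th largest component.
\end{proof}

\subsection{Asymptotic properties of the components}

Put $\Delta_r=f_p(\hz_{HD,r}-\zeta_p)-Z_n=\E_WR_n(W_r)$ and
\begin{equation}\label{eq:X}
X_r=x_r(W_r)\overset{d}{=}\log(\Gamma_{a_r}/a_r)-\log(\Gamma_{b_r}/b_r).
\end{equation}

\begin{lemma}\label{lem:C}
Assume (A1)--(A2) and $m\ge2$. The following statements hold on $\Omega_n$.
\begin{itemize}
\item[(a)] For every $r$,
\[
\Bigl|\Delta_r-\frac{\eta(b_r)-\eta(a_r)}{s_r}\Bigr|\le\eps_n+\frac{C\kappa_r}{s_r}\Bigl(\frac1{\nu_r}+\frac1{\nu_r^2}\Bigr).
\]
\item[(b)] For each $A\ge1$ there is $c_A>0$ such that $b_r\le A\kappa_r$ and $\kappa_r\le c_A$ imply $\Delta_r\ge c_A/(\kappa_rs_r)-\eps_n$.
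\item[(c)] There is a constant $A_0$ such that $\Delta_r\ge-\eps_n$ for $r\le kp-A_0\sqrt k$, and $\Delta_r\le\eps_n$ for $r\ge kp+A_0\sqrt k$.
\end{itemize}
\end{lemma}

\begin{proof}
We omit the index $r$. We have $\E X=\eta(b)-\eta(a)$, and \eqref{eq:dig} gives $\E X^2\le C(\nu^{-1}+\nu^{-2})$. Thus (a) follows from \eqref{eq:main}.

For (b), take $c_A\le1/A$, so that $b\le1$ and $a\ge2$. Let $x_0=1/(2\kappa)$ and $h(x)=x-\kappa x^2$. Since $R_n$ is nondecreasing, \eqref{eq:main} gives
\[
s(\Delta+\eps_n)\ge\E h\{\min(X,x_0)\}\ge\frac{\Pr(X\ge x_0)}{4\kappa}-\E(X_-+X_-^2).
\]
The last expectation is bounded, because $\E e^{-X}=a/(a-1)\le2$. Moreover,
\[
\Pr(X\ge x_0)\ge\Pr(\Gamma_a\ge a)\Pr(\Gamma_b\le be^{-x_0})\ge c\,b^be^{-bx_0}\ge ce^{-A/2}.
\]
This proves (b) when $c_A$ is small enough.

For (c), let $r\le kp-A_0\sqrt k$ with $A_0$ large. Since $K\le C\sqrt k$, we have $\kappa\le C/A_0$. Chebyshev's inequality gives $b\le a/4$, so that $\eta(b)-\eta(a)\ge1/(4b)$. If $b>A\kappa$, the last term in (a) is at most $C(\kappa+1/A)/(bs)$. Choose first $A$ and then $A_0$ so large that this is below $1/(4bs)$ and $\kappa\le c_A$. Then (a) settles the case $b>A\kappa$, and (b) settles the other case. The second assertion follows by exchanging $a$ with $b$ and changing signs.
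\end{proof}

\subsection{Sharp thresholds}

Define the binomial divergence
\[
D(u)=(1-\alpha)\log\frac{1-\alpha}u+\alpha\log\frac{\alpha}{1-u},\qquad D=D(p).
\]
For $\alpha>1-p$ and $t\ge0$, put
\[
\varrho=\frac{\alpha p}{(1-\alpha)(1-p)}>1,\qquad
\Theta(t)=\zeta_p+\int_{\zeta_p}^{y_+}\left[\frac{F(y)^{1-\alpha}\{1-F(y)\}^{\alpha}}{p^{1-\alpha}(1-p)^{\alpha}}\right]^t dy .
\]
The function $\Theta$ decreases strictly from $\Theta(0)=y_+$ to the limit $\zeta_p$.

\begin{theorem}\label{thm:HD}
Assume (A1)--(A2) and $1-p<\alpha<1$. Let $k\to\infty$, with any $m=m(k)\ge1$. Then $\lambda\asymp m\sqrt k\,e^{-kD}$, and the following statements hold.
\begin{itemize}
\item[(i)] If $\lambda\to\lambda_0\in[0,\infty)$, then
\[
\hz_{HD}(\alpha)=(1-w)\Theta(\lambda_0)+w\,\Theta(\lambda_0/\varrho)+o_p(1).
\]
In particular, the estimator converges in probability to $y_+$ if $\lambda\to0$.
\item[(ii)] If $\lambda\to\infty$, then $\hz_{HD}(\alpha)=Q_n(p)+\{1+o_p(1)\}\mathcal B_n+o_p(\tau_n)$, where
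\[
\mathcal B_n=\frac{p(1-p)}{(p+\alpha-1)\,k f_p}\bigl\{(1-w)\eta(b_{r_0})+w\,\eta(b_{r_0-1})\bigr\}\asymp\frac1\lambda .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $q$ be $r_0$ or $r_0-1$. The ratio $\pi_{j+1}/\pi_j$ decreases in $j$, and it tends to $\varrho$ when $j=q+O(\sqrt k)$. Hence $b_{r_0}/b_{r_0-1}\to\varrho$, and for some $\varrho_1>1$ and all large $k$,
\begin{equation}\label{eq:geo}
b_{r+1}\ge\varrho_1b_r\qquad(r\le q+\sqrt k).
\end{equation}
For the same reason $1-p_{r_0}\asymp\pi_{r_0}$, and Stirling's formula gives the order of $\lambda$.

In both parts we use the elementary bound
\begin{equation}\label{eq:sand}
\min_{r\le q}\hz_{HD,r}\le\hz_{HD,(k+1-q)}\le\max_{r\ge q}\hz_{HD,r}.
\end{equation}

(i) Let $t=\lim kb_q$, which is $\lambda_0$ or $\lambda_0/\varrho$. With $T_r(u)=\Pr(W_r>u)$, we can write
\begin{equation}\label{eq:int}
\hz_{HD,r}=y_-+\int_{y_-}^{y_+}T_r\{\widehat F_n(y)\}\,dy .
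\end{equation}
Put $T(u)=1$ for $u\le p$, and $T(u)=e^{-t\{D(u)-D\}}$ for $p<u<1$. We claim that for each $u\in(0,1)$,
\begin{equation}\label{eq:claim}
\min_{r\le q}T_r(u)\ge T(u)-o(1),\qquad\max_{r\ge q}T_r(u)\le T(u)+o(1).
\end{equation}
By monotonicity and the continuity of $T$, it suffices to consider $u>p$.

As $b\to0$, the variable $-b\log\Gamma_b$ converges in law to a standard exponential. Also, $\log(\Gamma_a/a)$ is tight over $a\ge1$. For each fixed integer $j\ge0$, \eqref{eq:X} therefore gives
\[
T_r(u)=\Pr\{X_r>x_r(u)\}=e^{-b_rx_r(u)}+o(1)\qquad\text{uniformly in }r\le q+j .
\]
By Lemma~\ref{lem:L}, $x_r(u)\asymp k$ for all $r$, and $x_r(u)=k\{D(u)-D\}+O(\sqrt k)$ for $|r-q|\le\sqrt k$. Here the constants depend on $u$. Since $b_r$ increases in $r$, the required bounds hold for $q-\sqrt k\le r\le q+j$. For $r<q-\sqrt k$, \eqref{eq:geo} gives $b_rx_r(u)\to0$, so $T_r(u)\to1$.

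It remains to treat $r>q+j$, and we may assume $t>0$. For all shapes, $\E\log_+(\Gamma_a/a)\le1$, and hence $\E(X_r)_+\le2+\eta(b_r)$. Markov's inequality yields
\[
T_r(u)\le\frac{C(2+1/b_r)}{k}\le\frac{C}{t\varrho_1^{\,j}}+o(1).
\]
For large $j$ this is below $T(u)$, which proves \eqref{eq:claim}.

Since $\Var\widehat F_n(y)\le1/(4n)$, we have $\widehat F_n(y)\to F(y)$ in probability. By monotonicity and bounded convergence in \eqref{eq:int}, the left side of \eqref{eq:sand} is at least $\Theta(t)-o_p(1)$, and the right side is at most $\Theta(t)+o_p(1)$.

(ii) Now $m\ge k$ eventually, so Lemma~\ref{lem:Q} applies with $K\asymp1$. Put $\beta=\eta(b_q)/s_q\asymp1/\lambda$. We show that on $\Omega_n$,
\begin{equation}\label{eq:claim2}
\min_{r\le q}\Delta_r\ge\{1-o(1)\}\beta-\eps_n,\qquad
\max_{r\ge q}\Delta_r\le\{1+o(1)\}\beta+\eps_n .
\end{equation}
For $r\le q+\sqrt k$ we have $s_r\asymp k$, $\kappa_r\asymp1/k$ and $b_r/a_r\to0$. Lemma~\ref{lem:C}(a) then reads
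\begin{equation}\label{eq:rel}
\Bigl|\Delta_r-\frac{\eta(b_r)}{s_r}\Bigr|\le\eps_n+\Bigl\{o(1)+\frac{C\kappa_r}{b_r}\Bigr\}\frac{\eta(b_r)}{s_r}.
\end{equation}
By \eqref{eq:L1}, $s_r\sim k(p+\alpha-1)/\{p(1-p)\}$ uniformly for $|r-q|\le\sqrt k$.

Let $r\le q$. Then $\eta(b_r)/s_r\ge\{1-o(1)\}\beta$. For $r\ge q-\sqrt k$ this holds because $\eta$ decreases, and for smaller $r$ it follows from \eqref{eq:geo} and \eqref{eq:dig}. Fix a large $A$. If $b_r>A\kappa_r$, then \eqref{eq:rel} gives $\Delta_r\ge\{1-C/A-o(1)\}\beta-\eps_n$. Otherwise, Lemma~\ref{lem:C}(b) bounds $\Delta_r+\eps_n$ below by a positive constant, while $\beta\to0$. Letting $A\to\infty$ proves the first half of \eqref{eq:claim2}.

For $q\le r\le q+\sqrt k$, the second half follows from \eqref{eq:rel}, because $\kappa_r/b_r\le C/\lambda$. For $q+\sqrt k<r<kp+A_0\sqrt k$ we have $a_r\ge cm$, so \eqref{eq:geo} gives $\nu_r\ge cb_r\ge e^{c\sqrt k}b_q\ge1$. Lemma~\ref{lem:C}(a) then gives $|\Delta_r|\le\eps_n+C/\nu_r=\eps_n+o(\beta)$. Lemma~\ref{lem:C}(c) covers the remaining ranks. Combining \eqref{eq:sand} and \eqref{eq:claim2} for the two values of $q$ completes the proof.
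\end{proof}

\begin{corollary}\label{cor}
Assume (A1)--(A2), fix $\alpha\in(0,1)$ with $\alpha\ne1-p$, and let $k\to\infty$. Then
\begin{align*}
\hz_{HD}(\alpha)\xrightarrow{P}\zeta_p&\iff m\,k^{1/2}e^{-kD}\to\infty,\\
\hz_{HD}(\alpha)-\zeta_p=O_p(n^{-1/2})&\iff \liminf m\,e^{-2kD}>0,\\
\hz_{HD}(\alpha)=Q_n(p)+o_p(\tau_n)&\iff m\,k^{-1/2}e^{-2kD}\to\infty .
\end{align*}
This applies to the estimator of JZM for every $p\ne1/2$, with $D=(2p-1)\log\{p/(1-p)\}$.
\end{corollary}

\begin{proof}
Let $\alpha>1-p$. Each property on the left implies consistency. By Theorem~\ref{thm:HD}(i), applied along subsequences, consistency forces $\lambda\to\infty$. Each condition on the right also implies $\lambda\to\infty$. The equivalences now follow from part (ii), since
\[
\tau_n\le n^{-1/2},\qquad \sqrt n/\lambda\asymp m^{-1/2}e^{kD},\qquad \lambda\tau_n\asymp m^{1/2}k^{-1/4}e^{-kD}.
\]
For $\alpha<1-p$, replace $(Y,p,\alpha,r)$ by $(-Y,1-p,1-\alpha,k+1-r)$. This changes the signs of the estimator and of $Z_n$, and it preserves $D$ and $\tau_n$.
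\end{proof}

\begin{remark}
For $\alpha>1-p$, the three conditions remain necessary if $y_+=\infty$, as for exponential populations. Indeed, the estimator is monotone in the data. It is therefore bounded below by its value on $\varphi(Y)$, where $\varphi$ is continuous, strictly increasing and bounded above, with $\varphi(y)\le y$ and equality for $y\le\zeta_p+1$.
\end{remark}

\subsection{The reflected interpolation level}

Corollary~\ref{cor} leaves out one level. At that level, no relation between $m$ and $k$ is needed.

\begin{theorem}\label{thm:fix}
Assume (A1)--(A2), let $m\to\infty$, and let $k\ge2$ vary arbitrarily. Then $\hz_{HD}(1-p)=Q_n(p)+o_p(\tau_n)$. In particular, this holds for the HD median estimator of JZM.
\end{theorem}

\begin{proof}
Now $q\in\{r_0,r_0-1\}$ equals $kp+O(1)$. By \eqref{eq:sand} and symmetry, it suffices to show that $\Delta_r\le o(\tau_n)$ on $\Omega_n$, uniformly in $r\ge q$. By Lemma~\ref{lem:C}(c) we may assume $r<kp+A_0\sqrt k$. Then $\nu_r\asymp m$, $d_r\asymp\sqrt k$ and $\E X_r^2=O(1/m)$.

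If $m>k$, Lemma~\ref{lem:C}(a) gives $|\Delta_r|\le\eps_n+C/(m\sqrt k)=o(\tau_n)$. We may therefore assume $m\le k$, so that $k\to\infty$. By \eqref{eq:Q} and \eqref{eq:L2},
\[
\Delta_r=\E(W_r-p)+O\{\eps_n+K/(mk)\}=\E(W_r-p)+o(\tau_n).
\]
Let $\sigma=\{p(1-p)/k\}^{1/2}$, and let $\Phi$ and $\phi$ be the standard normal CDF and density. For $|z|\le\sqrt{\log k}$, the Berry--Esseen and local limit theorems give
\[
g_r(r/k+\sigma z)=\Phi(z)+O(k^{-0.45}),\qquad \sigma g_r'(r/k+\sigma z)=\phi(z)+O(k^{-0.45}).
\]
On $I_k=[k^{-1/20},1-k^{-1/20}]$ we thus have $\sigma g_r'\circ g_r^{-1}=\phi\circ\Phi^{-1}+O(k^{-0.4})$, while $\phi\circ\Phi^{-1}\ge ck^{-1/20}$. Hence $(g_r^{-1}-\sigma\Phi^{-1})'=O(k^{-0.8})$ on $I_k$.

The twentieth moments of $1/V_r$ and $1/(1-V_r)$ are bounded, so $\Pr(V_r\notin I_k)=O(1/k)$. Both $|W_r-p|$ and $\sigma|\Phi^{-1}(V_r)-\Phi^{-1}(p_r)|$ are at most $C|X_r|/\sqrt k$. We use the Cauchy--Schwarz inequality outside $I_k$, and the bound $\E|V_r-p_r|\le m^{-1/2}$ inside it, to obtain
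\[
\E(W_r-p)=\sigma\chi_r+O(m^{-1/2}k^{-0.8}),\qquad \chi_r=\E\Phi^{-1}(V_r)-\Phi^{-1}(p_r).
\]
The remainder is $o(\tau_n)$.

To bound $\chi_r$, we use the folding argument behind the inequality of \citet{ac}. Write $\mathcal J=\mathcal J_{a_r,b_r}$. If $p_r\le1/2$, then $\mathcal J(v)-\mathcal J(1-v)\ge0$ on $(0,1/2)$. Complete this subdensity to a probability law with an atom at $1/2$. Functions that are odd about $1/2$ have the same mean under this law as under the law of $V_r$. Since $\Phi^{-1}$ is concave on $(0,1/2]$, Jensen's inequality gives $\chi_r\le0$.

If $p_r>1/2$, then $r\ge q$ implies $p_r=1/2+O(k^{-1/2})$. The function $h(v)=\Phi^{-1}(v)-\sqrt{2\pi}(v-1/2)$ is increasing and odd about $1/2$, and $|h(v)|\le C|\logit v|^3$. Folding gives
\[
\chi_r\le\E h(V_r)=\E\Bigl[h(V_r)\tanh\Bigl\{\frac{a_r-b_r}2\logit V_r\Bigr\}\Bigr]
\le\frac{Cm}{\sqrt k}\,\E(\logit V_r)^4 .
\]
The fourth moment is $O(m^{-2}+k^{-2})=O(m^{-2})$. Hence $\sigma\chi_r\le C/(mk)=o(\tau_n)$.
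\end{proof}

\section{The Combined Stigler-Type Estimator}\label{sec5}

The LF parameter $j_r$ is an integer between $1$ and $m$, which prevents the collapse found above. The rounding does, however, bias the components. Among the ranks for which $\nu_r$ is large, about three quarters have negative bias, and the ordering step inherits this imbalance.

\begin{theorem}\label{thm:LF}
Assume (A1)--(A2). Let $k\to\infty$ and $m=k^{\gamma+o(1)}$, with $0<\gamma<\infty$.
\begin{itemize}
\item[(i)] If $\gamma<9/14$, then
\[
\hz_{LF}(p)-\zeta_p=-m^{-8/9+o_p(1)}k^{-1/2},
\]
and $\{\hz_{LF}(p)-\zeta_p\}/\tau_n\to-\infty$ in probability.
\item[(ii)] If $\gamma>9/14$, then $\hz_{LF}(p)=Q_n(p)+o_p(\tau_n)$.
\end{itemize}
\end{theorem}

The proof uses van der Corput's inequality \citep[Theorem~2.2]{gk}: if $a$ is a real $C^2$ function on an interval of length $T\ge1$, and $0<\mu\le|a''|\le A\mu$ there, then the sum over the integers in that interval satisfies
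\begin{equation}\label{eq:vdc}
\Bigl|\sum_re^{2\pi\mathrm i\,a(r)}\Bigr|\le C\bigl(AT\mu^{1/2}+\mu^{-1/2}\bigr).
\end{equation}

\begin{proof}
In this proof $W_r$ has density $\psi_r$, $X_r=x_r(W_r)$ and $\Delta_r=f_p(\hz_{LF,r}-\zeta_p)-Z_n$. Bounds on the $\Delta_r$ hold simultaneously in $r$, with probability tending to one. Put
\[
H=\{2kp(1-p)\log m\}^{1/2},\qquad z_r=\frac{kp-r}{H},\qquad\theta_r=a_r-\lfloor a_r\rfloor .
\]
Stirling's formula and the identity $p_r(1-p_r)=g_r'(p)/s_r$ give, uniformly for $|z_r|\le2$,
\begin{equation}\label{eq:md}
\pi_r=k^{-1/2}m^{-z_r^2+o(1)},\qquad s_r=k^{1/2}m^{o(1)},\qquad\nu_r=m^{1-z_r^2+o(1)}.
\end{equation}
Fix $\delta=\min(p,1-p)/4$ and a small $\xi>0$.

\medskip\noindent\emph{Step 1: the grid sums.}
The weights in \eqref{eq:LF} need not sum to one, so we first compare the sums with integrals. The variable $W_r$ is distributed as the $j_r$th smallest of $m$ independent variables with CDF $g_r$. Hence $\psi_r\le mg_r'$. It is also one of $n$ independent uniform variables, selected by their relative order alone. Thus $\psi_r=\E\mathcal J_{I,n+1-I}$ for a random rank $I$; this is the signature representation of \citet{sam}.

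Let $N=\min(I,n+1-I)$. The density $\mathcal J=\mathcal J_{I,n+1-I}$ is unimodal with maximum $O(n/\sqrt N)$, so its grid average is $1+O(N^{-1/2})$. If $N\ge\delta n$, it vanishes at both endpoints and
\[
\int|\mathcal J'|=O(\sqrt n),\qquad\int|\mathcal J''|\le2\int(-\log\mathcal J)''\,\mathcal J=O(n).
\]
In that case the trapezoidal rule integrates $(u-p)^j\mathcal J(u)$, $j=0,1,2$, with error $O(1/n)$.

Let $|r-kp|\le\delta k$. Markov's inequality given $I$, followed by Hoeffding's inequality, yields $\Pr(N<\delta n)\le2\Pr(|W_r-p|\ge2\delta)\le4me^{-ck}$. Therefore
\begin{equation}\label{eq:grid}
\frac1n\sum_{i=1}^n\psi_r(i/n)(i/n-p)^j=\E(W_r-p)^j+O(1/n),\qquad j=0,1,2,
\end{equation}
and $\Delta_r=n^{-1}\sum_i\psi_r(i/n)R_n(i/n)+O(1/n)$.

\medskip\noindent\emph{Step 2: the outer ranks.}
We claim that
\begin{equation}\label{eq:outer}
\Delta_r\le-\tfrac12k^{-1/2}\quad\text{if }z_r\ge1+\xi,\qquad
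\Delta_r\ge\tfrac12k^{-1/2}\quad\text{if }z_r\le-1-\xi .
\end{equation}
We prove the first bound; the second is its mirror image.

If $r<(p-\delta)k$, then $j_r=m$, so $I\ge m$. Also $\psi_r\le mke^{-ck}$ on $[p-\delta/2,1]$. Hence $N\to\infty$ in probability, uniformly in such $r$, and the total weight is $1+o(1)$. It follows that $\hz_{LF,r}\le Q_n(p-\delta/2)+o(1)\le\zeta_p-c$.

For the other ranks with $z_r\ge1+\xi$, put $u_1=p-k^{-1/2}$. Stirling's formula gives $g_r'(u_1)\le\sqrt k\,m^{-1-\xi}$, and $(\log g_r')'\le-\sqrt k$ on $[u_1,1)$. Thus
\[
\psi_r(u)\le m^{-\xi}\sqrt k\,e^{-\sqrt k(u-u_1)}\qquad(u\ge u_1).
\]
The grid points above $u_1$ have total weight $O(m^{-\xi})$. By \eqref{eq:Q}, they contribute $O(m^{-\xi}k^{-1/2})$ to $\Delta_r$. At the remaining grid points, $R_n(u)\le R_n(u_1)\sim-k^{-1/2}$. This proves \eqref{eq:outer}.

\medskip\noindent\emph{Step 3: the inner ranks.}
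Let $|z_r|\le1-\xi$. Then $\nu_r\to\infty$, and $g_r(W_r)\sim\mathrm{Beta}(a_r-\theta_r,b_r+\theta_r)$. The expansion $\Psi(x+\theta)=\log x+(\theta-1/2)/x+O(x^{-2})$, valid for $|\theta|\le1$, gives
\[
\E X_r=\frac{1/2-\theta_r}{b_r}-\frac{1/2+\theta_r}{a_r}+O(\nu_r^{-2}),\qquad\E X_r^2=O(1/\nu_r).
\]
By \eqref{eq:Q}, \eqref{eq:grid} and \eqref{eq:L2}, and because $K/n=O(\eps_n)$,
\[
\Delta_r=\beta_r+O(\eps_n),\qquad\beta_r=\frac{\E X_r+O(\kappa_r/\nu_r)}{s_r}.
\]
Here $\kappa_r\le C$. When $|z_r|\ge\xi$, we also have $\kappa_r\to0$ and $\nu_r/m\to0$. Using \eqref{eq:md}, we obtain $|\beta_r|\le m^{z_r^2-1+o(1)}k^{-1/2}$ for all inner ranks, and
\begin{equation}\label{eq:inner}
\beta_r=\Bigl\{\tfrac12\operatorname{sgn}z_r-\theta_r+o(1)\Bigr\}\,m^{z_r^2-1+o(1)}k^{-1/2}\qquad(\xi\le|z_r|\le1-\xi).
\end{equation}
For $|z_r|>1-\xi$, set $\beta_r=\Delta_r$. Corresponding order statistics of the $\beta_r$ and the $\Delta_r$ then differ by $O(\eps_n)$.

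\medskip\noindent\emph{Step 4: the rounding errors.}
Suppose $\gamma\le1$. We show that the $\theta_r$ are asymptotically uniform on $[0,1]$ when $z_r$ ranges over any fixed subinterval of $[\xi,1-\xi]$. In this range,
\[
-(a_{r+1}-2a_r+a_{r-1})=(m+1)\pi_r\frac{(k+1)p-r}{(k-r+1)p}\asymp\frac{m\pi_rH}{k}.
\]
Divide the range into blocks of $T=\lfloor k/H\rfloor=o(H)$ consecutive ranks, discarding one incomplete block. Since $\log(\pi_r/\pi_{r-1})=O(H/k)$, the second differences within a block have a common order $\mu$. By \eqref{eq:md}, $\mu=m^{1-z_r^2+o(1)}/k$. Hence $\mu\to0$ and $T^2\mu\to\infty$, uniformly over blocks.

Let $a(x)=\sum_ja_jS(x-j)$, where $S$ is the centered cubic B-spline. Then $a''$ interpolates the second differences linearly, and $a(r)=a_r+O(\mu)$. For each fixed integer $h\ne0$, inequality \eqref{eq:vdc} shows that the sum of $e^{2\pi\mathrm ih\theta_r}$ over a block is $O(T\mu^{1/2}+\mu^{-1/2})=o(T)$. Weyl's criterion gives the assertion.

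\medskip\noindent\emph{Step 5: the ordering.}
For $t\in(0,1)$, let $y_t=m^{t^2-1}k^{-1/2}$, and let $\mathcal N(t)$ be the number of ranks with $\beta_r\le-y_t$. Suppose first that $\gamma\le1$. Apart from $O(\xi H)+o(H)$ exceptions, \eqref{eq:outer}, \eqref{eq:inner} and Step~4 show that these ranks are
\begin{itemize}
\item all $kp-H$ ranks with $z_r>1$;
\item all $(1-t)H$ ranks with $-1<z_r<-t$;
\item the $(1-t)H/2$ ranks with $t<z_r<1$ and $\theta_r>1/2$.
\end{itemize}
Consequently,
\[
\mathcal N(t)=kp+\Bigl\{\frac{1-3t}2+O(\xi)+o(1)\Bigr\}H,
\]
where the constant in $O(\xi)$ is absolute. Recall that $\ell=kp+O(1)$. Given $t_1<1/3<t_2$, choose $\xi$ so small that eventually $\mathcal N(t_2)<\ell$ and $\mathcal N(t_1)>\ell$. Then
\[
-y_{t_2}-O(\eps_n)\le f_p\{\hz_{LF}(p)-\zeta_p\}-Z_n\le-y_{t_1}+O(\eps_n).
\]
Now $y_{1/3}=m^{-8/9}k^{-1/2}$ and
\[
y_{1/3}/\tau_n=k^{1/4-7\gamma/18+o(1)} .
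\]
The exponent changes sign at $\gamma=9/14$. Letting $t_1,t_2\to1/3$ proves (i), and also (ii) for $\gamma\le1$.

For $\gamma>1$, Step~4 is not needed. Since $y_{1/2}/\tau_n\asymp(k/m)^{1/4}$, we can choose $t>1/2$ with $y_t=o(\tau_n)$. Counting every rank with $t<|z_r|<1$ gives, for small $\xi$,
\[
\mathcal N(t)\le kp+\{1-2t+O(\xi)+o(1)\}H<\ell .
\]
In the same way, fewer than $k-\ell$ ranks have $\beta_r\ge y_t$. Both order statistics used in \eqref{eq:comb} therefore satisfy $|\Delta|\le y_t+O(\eps_n)=o(\tau_n)$.
\end{proof}

\section{A Finite-Sample Comparison}\label{sec6}

Consider $(m,k)=(10,5)$ and $\alpha=p=0.9$, one of the configurations studied by JZM. Here $r_0=2$, $w=0.6$, $b_1=0.00011$ and $b_2=0.00506$. Proposition~\ref{prop} gives, for every sample,
\[
Y^*_{(50)}-\hz_{HD}(0.9)\le0.033\,(Y^*_{(50)}-Y^*_{(1)}).
\]
The estimate of the $0.9$ quantile is thus essentially the sample maximum.

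Let the population be standard exponential. Allow any consistent ranking, meaning that the $k$ stratum CDFs average to $F$. The inequality between arithmetic and geometric means gives $\Pr(Y^*_{(n)}\le y)\le F(y)^n$. Hence
\[
\E\,\hz_{HD}(0.9)\ge0.967\sum_{i=1}^{50}\frac1i>4.35,\qquad\text{whereas}\qquad\zeta_{0.9}=\log10<2.303 .
\]
The mean squared error therefore exceeds $4.19$. The SRS empirical quantile $Y_{(45)}$ has mean squared error
\[
\sum_{i=6}^{50}\frac1{i^2}+\Bigl(\sum_{i=6}^{50}\frac1i-\log10\Bigr)^2<0.170 .
\]
So the relative efficiency of $\hz_{HD}(0.9)$ is below $0.041$. Even at $m=1000$, the first component gives weight above $0.65$ to the maximum. Then $\hz_{HD}(0.9)\ge0.39\,Y^*_{(5000)}$, and the bias exceeds $1.2$.

JZM report relative efficiencies above one for the design $(10,5)$. At $p=0.9$ in the exponential population, such values cannot come from the estimator defined by \eqref{eq:HD} and \eqref{eq:comb}. Their concluding section describes the components as separate stratum problems, so a within-stratum variant may have been simulated. We have not seen their code.

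\section{Discussion}\label{sec7}

Under (A1)--(A2), the two combined estimators tolerate very different set sizes. Away from the median, the HD estimator of JZM is consistent only when $k=O(\log n)$. At $p=0.9$, each additional unit per set multiplies the number of cycles needed for the root-$n$ rate by about $e^{2D}\approx34$. Interpolating at level $1-p$ removes this restriction at no computational cost. The LF estimator needs only polynomially many cycles. Its exponent $9/14$ rests on approximations that improve logarithmically in $m$, so we do not expect it to be visible at customary set sizes.

Several questions remain open. We have not treated the boundary $\gamma=9/14$, the sufficiency of the HD conditions for unbounded populations, or the thresholds under imperfect ranking. Components computed within separate strata would also require their own analysis.

\end{document}
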